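# Decoupling and Loss Expansions for Slowly Varying Restless Bandits with Imperfect Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $M$ out of $N$ independent projects. Each project is a hidden, finite, irreducible Markov chain whose jump rates are proportional to $\varepsilon$ and unaffected by the schedule. Active projects are observed with noise, and distinct states are assumed to have distinct observation laws. The loss of a policy is its long-run average shortfall against a scheduler that sees every state. For fixed $N$ and $\varepsilon\to0$, we prove that the minimal loss equals a sum of single-project losses up to $O(\varepsilon\log^2(1/\varepsilon))$, and we construct a policy that is optimal to this accuracy. No stochastic ordering or indexability is needed. We then show that the minimal loss is $C_1\varepsilon^{1/2}+C_2\varepsilon^{2/3}+C_3\varepsilon^{3/4}+C_4\varepsilon^{4/5}+\tilde O(\varepsilon^{5/6})$, and determine which coefficients vanish. For identical birth–death projects with at least three states and strictly increasing rewards, the minimal loss has exact order $\varepsilon^{2/3}$, while the loss of the myopic policy stays bounded away from zero.

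## I. Introduction

A scheduler faces $N$ independent projects, each a finite Markov chain that moves whether or not it is served. In every slot it activates $M$ of them, earns rewards that depend on their states, and observes them through a noisy sensor. This is a restless multi-armed bandit [2] and a standard model of scheduling over fading channels. General restless bandits are PSPACE-hard [3], and here the dimension of the information state grows linearly with $N$.

One line of research seeks conditions under which the myopic policy is exactly optimal. For identical, positively correlated *two-state* projects, Ahmad *et al.* [4] proved optimality under perfect observation, and Liu, Weber and Zhang [5] allowed small sensing errors. For *multi-state* projects, Ouyang and Teneketzis [6] treated perfect observation and Wang [1] imperfect observation. Wang assumes that the transition rows increase in the monotone likelihood ratio (MLR) order, together with a threshold condition and a reward separation condition. For two states, the last condition says that the discount factor times the second eigenvalue is at most $1/2$. It thus excludes a patient scheduler facing slowly varying channels, the case in which information is most valuable.

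A second line seeks approximations. Whittle [2] decoupled the projects by paying a constant subsidy for passivity. His index policy is asymptotically optimal as $N\to\infty$ under additional hypotheses [7], and related methods give constant-factor guarantees for special classes [8]. For slowly changing environments, general learning bounds give losses of order $\sqrt\varepsilon$ up to logarithms [9], [10]. Slivkins and Upfal [11] bounded the steady-state loss for Brownian arms. These results do not identify the optimal value of a given multi-state system with finitely many projects.

### A. Contribution of the Paper

We take the model of [1], allow non-identical projects and multiple plays, and analyze the long-run average criterion in the slowly varying regime. Throughout, the chains are irreducible and each observation matrix has distinct rows.

- **Decoupling (Theorem 1).** For fixed $N$, the problem splits into Whittle's single-project problems with error $O(\varepsilon\log^2(1/\varepsilon))$, provided the subsidy is a suitable random variable. The error is best possible up to the logarithms.
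- **Expansion (Theorem 2).** The minimal loss has an expansion in the powers $\varepsilon^{k/(k+1)}$, up to an explicit remainder. The $k$-th coefficient is positive exactly when some inferior project needs $k$ jumps to overtake the $M$-th best one. Observation noise affects the values of these coefficients, but not which of them are positive.
- **The MLR-ordered model (Corollary 1, Theorem 3).** For identical birth–death projects with at least three states and strictly increasing rewards, the minimal loss is asymptotic to $C_2\varepsilon^{2/3}$. The loss of the myopic policy does not even tend to zero.

### B. Organization

Section II formulates the problem. Section III proves the decoupling theorem. Section IV derives the expansion and treats the myopic policy, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Fix $1\le M<N$. The state $s^{(n)}_t$ of project $n$ is a continuous-time Markov chain on at most $X$ states, with generator $\varepsilon Q^{(n)}$. Its transition matrix over one slot is $A^{(n)}=e^{\varepsilon Q^{(n)}}$. The projects are independent and have arbitrary known initial distributions.

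In slot $t=0,1,\dots$ the scheduler activates a set $U_t$ of $M$ projects and earns $\sum_{n\in U_t}R^{(n)}(s^{(n)}_t)$. As in [1], each active project then returns an observation from a finite alphabet, drawn from row $s^{(n)}_{t+1}$ of a stochastic matrix $B^{(n)}$. Observations are conditionally independent given the state paths. A policy $\mu$ chooses $U_t$ from past actions and observations, possibly at random.

For a joint state $s$, let $R^*(s)$ be the sum of the $M$ largest rewards. Define
$$
\mathcal L_\varepsilon(\mu)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\Big[R^*(s_t)-\sum_{n\in U_t}R^{(n)}(s^{(n)}_t)\Big],\qquad \mathcal L^*_\varepsilon=\inf_\mu\mathcal L_\varepsilon(\mu).
$$
Minimizing this loss is equivalent to maximizing the long-run average reward.

### A. Information State

We omit the index $n$ when discussing one project. Its information state $x_t$ is the conditional law of $s_t$, written as a row vector. A passive slot maps $x$ to $xA$. An active slot with observation $y$ maps it to
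$$
\frac{xAB(y)}{xAB(y)\mathbf 1},\qquad B(y)=\operatorname{diag}(B_{iy})_i .
$$
Write $P^af(x)$ for the expectation of $f$ at the next information state under action $a$, where $a=1$ is active and $a=0$ is passive. Let $e_i$ be the point mass at $i$.

### B. Myopic Policy

The myopic policy activates $M$ projects with the largest values of $x^{(n)}_tR^{(n)}$, with ties broken arbitrarily. We also need the following notions.

**Definition 1.** The *level* $\rho(s)$ is the $M$-th largest reward in the joint state $s$. Project $n$ is a *follower* in $s$ if $R^{(n)}(s^{(n)})<\rho(s)$, and a *leader* otherwise.

For one project and a number $\rho$, the *depth* $k_i(\rho)$ of state $i$ is the least number of jumps of positive rate leading from $i$ to a state with reward strictly above $\rho$. It is $\infty$ if no such state can be reached. The depth of a follower in $s$ is the depth of its state at $\rho(s)$.

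## III. Optimality

We first extract a state-dependent loss rate from the single-project problem. We then show that the optimal $N$-project loss is the stationary mean of the sum of these rates over the followers, up to a small error.

### A. Value Function and its Properties

Fix one project and a subsidy $\rho$. Passivity and activity cost, respectively,
$$
g^0(i)=(R(i)-\rho)^+,\qquad g^1(i)=(\rho-R(i))^+ .
$$
Let $\ell_\varepsilon(\rho)$ be the minimal long-run average cost. This is the loss in Whittle's subsidy problem against a controller that sees the state.

Let $V(x)$ be the minimal discounted cost with discount factor $\beta=1-\varepsilon$. Fix a stationary deterministic policy attaining $V$, and call it the *single-project policy*. Put
$$
v_i=V(e_i),\qquad \varphi(x)=V(x)-xv,\qquad \lambda=v-\beta Av .
$$
Thus $\varphi(x)$ is the value of being told the current state. We write $\lambda_i$, or $\lambda^{(n)}(i,\rho)$ in full.

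**Lemma 1.** *The function $\varphi$ is concave and nonnegative, $\lambda\ge0$, and*
$$
x\lambda+\varphi(x)=\min_{a\in\{0,1\}}\{xg^a+\beta P^a\varphi(x)\}. \tag{1}
$$
*The single-project policy attains the minimum.*

*Proof.* The function $V$ is an infimum of linear functions. Hence $\varphi$ is concave, and it is nonnegative because it vanishes at every $e_i$. Under either action the next information state has mean $xA$. Subtracting $\beta xAv$ from the Bellman equation therefore gives (1). Taking $x=e_i$ gives $\lambda_i\ge0$. ∎

### B. Assumptions

**Assumption 1.** For every $n$:

1. $Q^{(n)}$ is irreducible, with stationary distribution $\pi^{(n)}$;
2. the rows of $B^{(n)}$ are distinct.

*Remark.* Zero entries in $B^{(n)}$ and ties among rewards are allowed. A binary sensor can satisfy the assumption for any number of states.

Assumption 1 is in force from now on, and $\pi=\bigotimes_n\pi^{(n)}$. The data $N,M,Q^{(n)},B^{(n)},R^{(n)}$ are fixed, $\rho$ ranges over the finitely many reward values, and $\varepsilon$ is small. The letter $K$ denotes a constant that depends only on these data and may change between occurrences. The notation $\tilde O$ also hides a fixed power of $\log(1/\varepsilon)$.

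The *estimate* formed from $L$ observations of a project is the state whose row of $B$ is closest to their empirical distribution. By Hoeffding's inequality we can fix $L=\lceil K_0\log(1/\varepsilon)\rceil$ so that $L$ independent observations of one state are misclassified with probability at most $\varepsilon^4$. Put
$$
\theta=\sqrt{\varepsilon L}.
$$

An *error* is a misclassification of $L$ successive observations of a project, all made during one sojourn in a state. Given the state paths, the observations made within a sojourn are independent draws from one row, however their times are chosen. Hence the expected number of errors within $m$ slots is at most $Nm\varepsilon^4$.

When a project is monitored against a reference state, an *alarm* occurs if its last $L$ observations, all made during the monitoring, give a different estimate. The definitions imply the following fact.

**(F)** Before the first alarm, the number of active slots that begin outside the reference state is at most $L$ per sojourn, plus the number of errors.

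### C. Properties

The next two propositions concern one project and are proved in Appendix A. Policies and stopping times may use additional information that is independent of that project.

**Proposition 1.** *We have $\varphi\le KL$. For every initial information state, policy, stopping time $\tau\le4/\varepsilon$, and nonincreasing deterministic weights $\omega_t\in[0,1]$,*
$$
\mathbb E\sum_{t<\tau}\omega_t\big[g^{a_t}(s_t)-\lambda_{s_t}\big]\ge-KL. \tag{2}
$$
*For the single-project policy, the left side is also at most $KL$.*

Thus $\lambda_i$ is the unavoidable cost per slot spent in state $i$, up to $O(L)$ over any period of length $O(1/\varepsilon)$.

**Proposition 2.**

1. *If $R(i)\ge\rho$, then $\lambda_i\le K\varepsilon L$.*
2. *If $1\le k\le\min(k_i(\rho),X)$, then $\lambda_i\le K(\varepsilon L)^{k/(k+1)}$. Together with part 1, this gives $\lambda_i\le K\theta$ for every $i$.*
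3. *$\varphi(x)-\beta\varphi(xA)\le K\varepsilon L$. Hence the single-project policy is passive only if $xg^0\le x\lambda+K\varepsilon L$.*
4. *$\ell^{(n)}_\varepsilon(\rho)=\sum_i\pi^{(n)}_i\lambda^{(n)}(i,\rho)+O(\varepsilon L)$.*

### D. Analysis of Optimality

Define
$$
\Lambda(s)=\sum_{n\text{ follower in }s}\lambda^{(n)}\big(s^{(n)},\rho(s)\big).
$$

**Definition 2 (Decoupled policy).** Let $H=\lceil1/\varepsilon\rceil$ and $D=\lceil\theta/\varepsilon\rceil$. The policy $\mu_\varepsilon$ repeats the following epoch.

1. *Calibration.* For $n=1,\dots,N$ in turn, activate a set containing $n$ for $L$ slots and form the estimate $\hat s^{(n)}$. For the rest of the epoch, use the leaders, followers and level $\hat\rho$ of $\hat s$, and monitor every project against $\hat s$.
2. *Requests.* Each follower $n$ independently draws an offset, uniform on $\{0,\dots,D-1\}$, and is silent for that many slots. It then requests $L$ consecutive slots. After this *start-up*, it runs the single-project policy for $\hat\rho$ afresh from $e_{\hat s^{(n)}}$, and requests the slots in which that policy is active.
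3. *Service.* If exactly one follower requests a slot, activate it with $M-1$ best projects of $\hat s$. In slots without requests, cycle through a list of at most $N$ sets that are optimal for $\hat s$ and together contain every leader.
4. *Restart.* End the epoch at an alarm, when two followers request the same slot, or after $H$ slots of service.

**Lemma 2.** *Every policy $\mu$ satisfies $\mathcal L_\varepsilon(\mu)\ge\mathbb E_\pi\Lambda-K\varepsilon L$.*

**Lemma 3.** *$\mathcal L_\varepsilon(\mu_\varepsilon)\le\mathbb E_\pi\Lambda+K\varepsilon L^2$.*

The proofs are in Appendices B and C.

**Theorem 1.** *Under Assumption 1, let $\rho_{-n}$ be the $M$-th largest reward among the projects other than $n$. Then, as $\varepsilon\to0$,*
$$
\mathcal L^*_\varepsilon=\sum_{n=1}^N\mathbb E_\pi\,\ell^{(n)}_\varepsilon(\rho_{-n})+O\big(\varepsilon\log^2(1/\varepsilon)\big).
$$
*Both $\mathbb E_\pi\Lambda$ and $\mathcal L_\varepsilon(\mu_\varepsilon)$ equal $\mathcal L^*_\varepsilon$ to the same accuracy.*

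*Proof.* Lemmas 2 and 3 give the last assertion. Project $n$ is a follower exactly when its reward is below $\rho_{-n}$, and then $\rho_{-n}=\rho(s)$. Otherwise $\lambda^{(n)}(s^{(n)},\rho_{-n})\le K\varepsilon L$ by Proposition 2.1. Hence
$$
\Lambda(s)=\sum_n\lambda^{(n)}(s^{(n)},\rho_{-n})+O(\varepsilon L).
$$
Under $\pi$, the state $s^{(n)}$ is independent of $\rho_{-n}$. Proposition 2.4 completes the proof. ∎

### E. Discussion

*1) Comparison.* The subsidy problem is Whittle's [2]. Multipliers that depend on an observed exogenous signal appear in [15], whereas here the multiplier depends on the hidden states of the competing projects. The lower bound uses an information relaxation in the sense of [14]. The random offsets are the usual device of random-access protocols. Sampling control for detecting a single change is studied in [13], and square-root inspection laws go back at least to [12]. To our knowledge, neither Theorem 1 nor the expansion below appears in this literature.

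*2) Bounds.* The error in Theorem 1 cannot be $o(\varepsilon)$ in general. Take identical projects with one good and one bad state, and a strictly positive $B$. Every $\ell^{(n)}_\varepsilon(\rho_{-n})$ is zero, since one of the two actions costs nothing. Yet for $t\ge1$ an active project is bad with conditional probability at least $\varepsilon/K$, conditionally independently of the others. A passive project is good at least whenever all projects are good. Hence $\mathcal L^*_\varepsilon\ge\varepsilon/K$.

## IV. Optimality Extension

Theorem 1 reduces the study of $\mathcal L^*_\varepsilon$ to that of the rates $\lambda_i$. We expand these rates, specialize to the ordered model of [1], and compare with the myopic policy.

### A. Expansion of the Optimal Loss

Inspecting a follower of depth $k$ every $d$ slots costs about $1/d$ per slot. Unnoticed overtaking costs about $(\varepsilon d)^k$. The two balance at $d=\varepsilon^{-k/(k+1)}$. The next lemma makes this precise for every sensor satisfying Assumption 1.

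For a state $i$ with $R(i)<\rho$ and finite depth $k$, let
$$
\mathcal J(i,\rho)=\{j:\ Q_{ij}>0,\ R(j)<\rho,\ k_j(\rho)=k-1\}.
$$
This set is empty when $k=1$. Put $\Xi=1$ if it is empty, and $\Xi=\varepsilon^{-1/(k(k+1))}$ otherwise.

**Lemma 4.** *For such a state there is a constant $c(i,\rho)\in(0,\infty)$ with*
$$
\lambda_i=c(i,\rho)\,\varepsilon^{k/(k+1)}+\tilde O(\varepsilon\Xi).
$$

**Proposition 3.** *For such a state put*
$$
\Delta=\rho-R(i),\qquad G=(Q^kg^0)_i,\qquad u_*=\Big(\frac{(k+1)!\,\Delta}{kG}\Big)^{1/(k+1)} .
$$
*Then $c(i,\rho)\ge(k+1)\Delta/(ku_*)$. Under perfect observation equality holds, and*
$$
\lambda_i=c(i,\rho)\,\varepsilon^{\frac k{k+1}}-\frac{u_*}2\sum_{j\in\mathcal J(i,\rho)}Q_{ij}\,c(j,\rho)\;\varepsilon^{1-\frac1{k(k+1)}}+\tilde O(\varepsilon). \tag{3}
$$

Both statements are proved in Appendix D.

**Theorem 2.** *Under Assumption 1, put*
$$
C_k=\sum_s\pi(s)\sum_{\substack{n\text{ follower in }s\\ \text{of depth }k}}c^{(n)}\big(s^{(n)},\rho(s)\big).
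$$
*Let $\kappa\ge2$ be the least depth, over all joint states, of a follower whose set $\mathcal J$ is nonempty. Then*
$$
\mathcal L^*_\varepsilon=\sum_{k=1}^{X-1}C_k\,\varepsilon^{k/(k+1)}+\tilde O\big(\varepsilon^{1-1/(\kappa(\kappa+1))}\big).
$$
*If there is no such follower, the remainder is $\tilde O(\varepsilon)$. In all cases it is $\tilde O(\varepsilon^{5/6})$. Moreover, $C_k>0$ exactly when some follower has depth $k$. If $k_0$ is the least such $k$, then $\mathcal L^*_\varepsilon\sim C_{k_0}\varepsilon^{k_0/(k_0+1)}$.*

*Proof.* A follower of infinite depth has $g^0\equiv0$, and hence $\lambda=0$. For the other followers, insert Lemma 4 into $\mathbb E_\pi\Lambda$ and apply Theorem 1. The last assertion holds because $k_0+1\le\kappa+1<\kappa(\kappa+1)$. ∎

*Remark.* Under perfect observation, (3) gives every term of $\mathcal L^*_\varepsilon$ down to $\tilde O(\varepsilon)$ in closed form. Under noisy observation, $c(i,\rho)$ is the limit of single-project values given in Lemma 4, and we do not have a closed form for it.

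### B. Identical Projects with MLR-Ordered Transitions

The rows of $A=e^{\varepsilon Q}$ are MLR-increasing for all small $\varepsilon$, as Assumption 1.1 of [1] requires, exactly when $Q$ is a birth–death generator. Sufficiency is the total positivity of birth–death transition matrices [16]. For necessity, let $j\ge i+2$. The inequality $A_{ij}A_{i+1,i+1}\le A_{i,i+1}A_{i+1,j}=O(\varepsilon^2)$ forces $Q_{ij}=0$. Downward jumps are handled symmetrically.

**Corollary 1.** *Under Assumption 1, let the projects be identical birth–death chains on $\{1,\dots,X\}$, with $X\ge3$ and strictly increasing rewards. Then*
$$
\mathcal L^*_\varepsilon=\sum_{k=2}^{X-1}C_k\,\varepsilon^{k/(k+1)}+\tilde O(\varepsilon^{11/12}),\qquad C_2,\dots,C_{X-1}>0 .
$$
*For $X=3$ the remainder is $\tilde O(\varepsilon)$.*

*Proof.* At level $R(l)$, a follower is in a state $i<l$. Its depth is $l+1-i\ge2$ if $l<X$, and infinite if $l=X$. Every pair $i<l$ occurs in some joint state. If the depth is $2$, the only neighbor of depth $1$ is $l$, whose reward equals the level, so $\mathcal J$ is empty. Theorem 2 now applies with $\kappa\ge3$. ∎

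For example, take $N=2$, $M=1$, $X=4$, $R(i)=i$, unit birth and death rates, and perfect observation. Each ordered pair of states has probability $1/16$, and (3) gives
$$
\mathcal L^*_\varepsilon=\frac{3^{2/3}}8\,\varepsilon^{2/3}+\frac16\,\varepsilon^{3/4}-\frac{3^{2/3}}{16}\,\varepsilon^{11/12}+\tilde O(\varepsilon).
$$
The exponent $11/12$ in Corollary 1 is therefore sharp.

### C. Loss of the Myopic Policy

**Theorem 3.** *Under Assumption 1, suppose that some joint state has a follower of finite depth. Then*
$$
\liminf_{\varepsilon\to0}\mathcal L_\varepsilon(\mathrm{myopic})>0 .
$$
*In particular, this holds in the setting of Corollary 1.*

The proof is in Appendix E. Thus MLR ordering of the transitions does not make the myopic policy even asymptotically optimal. This does not settle the conjecture in [1] that reward separation can be dropped, since that conjecture retains the threshold condition.

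## V. Conclusion

For slowly varying irreducible projects with distinguishable states, the average-reward restless bandit with imperfect observation reduces to single-project problems, with an error nearly linear in the jump rate. The optimal loss is governed by the numbers of jumps that inferior projects need to overtake the level. Our constants depend on $N$ and on the model, and the single-project problems must still be solved. Closed forms for the coefficients under noisy observation are left open.

## Appendix A: Proof of Propositions 1 and 2

*Proposition 1.* Starting from $x$, activate for $L$ slots, form the estimate $j$, and run the single-project policy from $e_j$. With probability at least $1-K\varepsilon L$ there is no jump and no error during these slots. In that case the expected remaining cost is at most $v_{s_0}$. Otherwise it is at most $K/\varepsilon$. Hence $V(x)\le xv+KL$.

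By (1),
$$
xg^a-x\lambda\ge\varphi(x)-P^a\varphi(x)+\varepsilon P^a\varphi(x),
$$
with equality for the single-project policy. Sum over $t<\tau$ and take expectations. The first two terms on the right telescope, and the third contributes between $0$ and $4\sup\varphi$. This proves both bounds for unit weights. Nonincreasing weights are mixtures of the truncations of $\tau$ at deterministic times. ∎

*Proposition 2.*

1. Start from $e_i$ and stay active until an alarm against $i$ or until time $\lceil1/\varepsilon\rceil$. Since $g^1(i)=0$, fact (F) bounds the expected cost by $KL$. The expected time spent in $i$ is at least $1/(K\varepsilon)$. Now use (2) and $\lambda\ge0$.
2. Start from $e_i$ and stay passive for $m=\lceil(L/\varepsilon^k)^{1/(k+1)}\rceil$ slots. The expected cost is at most $Km(\varepsilon m)^k\le KL$. The expected time spent in $i$ is at least $m/2$, so $\lambda_i\le KL/m$.
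3. We can write $xA=(1-K\varepsilon)x+K\varepsilon x'$ with $x'$ a probability vector. Concavity and nonnegativity give $\varphi(xA)\ge(1-K\varepsilon)\varphi(x)$. Now use $\varphi\le KL$ and (1).
4. Apply Proposition 1 to consecutive blocks of $\lceil1/\varepsilon\rceil$ slots, and use the ergodicity of the chain. ∎

## Appendix B: Proof of Lemma 2

Run any policy, and enlarge the filtration used in the analysis as follows. Time is divided into epochs. At the start of an epoch the joint state $\hat s$ is revealed. It fixes the level $\hat\rho$, the leaders and the followers for that epoch. The leaders' states are revealed at every integer time, and the followers are monitored against $\hat s$. The epoch ends when a leader's state differs from $\hat s$ or a follower raises an alarm.

Within an epoch, the followers are conditionally independent. Their conditional laws $x^{(n)}$ are the usual filters started from $e_{\hat s^{(n)}}$. All single-project quantities below refer to $\hat\rho$.

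Each completed epoch contains a jump or an error. Hence the expected number of epochs begun by time $T$ is at most $K(1+\varepsilon T)$. Call a slot *irregular* if some active follower is not in its revealed state. By (F), the expected number of irregular slots before $T$ is at most $KL(1+\varepsilon T)$.

In any other slot the loss is at least
$$
\sum_{\text{active followers}}g^1_n(s^{(n)}_t)+\max_{\text{passive followers}}g^0_n(s^{(n)}_t), \tag{4}
$$
where an empty maximum is zero. Indeed, the reward earned is at most $R^*(\hat s)$ minus the first term. Also, a set that is optimal for $\hat s$ contains a leader with reward $\hat\rho$. Exchanging that leader for a passive follower shows that $R^*(s_t)$ is at least $R^*(\hat s)$ plus the second term.

By (1) and Proposition 2, there is a constant $K_1$ with
$$
x\lambda+\varphi(x)-P^a\varphi(x)\le
\begin{cases}xg^1,&a=1,\\ \min(xg^0,K_1\theta),&a=0.\end{cases} \tag{5}
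$$
Multiply each variable in the maximum in (4) by an independent Bernoulli variable, so that its conditional mean becomes $\min(x^{(n)}g^0_n,K_1\theta)$. The resulting variables are conditionally independent, and each is nonzero with probability at most $K\theta$. Their expected maximum is therefore at least the sum of their means minus $K\theta^2$.

It follows that the conditional mean of (4) is at least the sum over followers of the left side of (5), minus $K\theta^2$. The terms in $\varphi$ telescope within each epoch and lose at most $KL$ per epoch. Writing $\mathcal R_T$ for the expected total loss before $T$, we obtain
$$
\mathcal R_T\ge\mathbb E\sum_{t<T}\ \sum_{n\text{ follower in }\hat s}\lambda^{(n)}(s^{(n)}_t,\hat\rho)-KL(1+\varepsilon T). \tag{6}
$$

Suppose no follower of $\hat s$ currently has reward above $\hat\rho$. Then $\rho(s_t)=\hat\rho$, and every follower of $s_t$ is a follower of $\hat s$. The inner sum in (6) is then at least $\Lambda(s_t)$.

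Every remaining slot is either irregular or, by (4), has loss at least $1/K$. Since $\Lambda\le K\theta$,
$$
(1+K\theta)\,\mathcal R_T\ge\mathbb E\sum_{t<T}\Lambda(s_t)-KL(1+\varepsilon T).
$$
Divide by $T$, let $T\to\infty$, and use $\theta\,\mathbb E_\pi\Lambda\le K\theta^2=K\varepsilon L$. ∎

## Appendix C: Proof of Lemma 3

We prove two bounds, conditionally on the entire past at the start of an epoch:
$$
\mathbb E\sum_{t\in\text{epoch}}\big[\text{loss}_t-\Lambda(s_t)\big]\le KL,\qquad
\mathbb E[\text{length}]\ge\frac1{K\varepsilon L}. \tag{7}
$$
Epochs have length at most $H+NL$, so summing (7) over the epochs begun before $T$ proves the lemma.

*Step 1: initialization.* Calibration costs at most $KL$. With probability at most $K\varepsilon L$, the estimate $\hat s$ differs from the joint state at the end of calibration. This event contributes at most $K\varepsilon LH\le KL$ to the expected loss. Condition on the past and on a correct estimate, and count time from the end of calibration.

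The *solo run* of a follower is what it would do if all its requests were granted, up to its own alarm or time $H$. A start-up *fails* if it ends without an alarm although the state then differs from $\hat s^{(n)}$. This requires a jump or an error during the $L$ requested slots, so it has probability at most $K\varepsilon L$. We cut a solo run off if its start-up fails.

Let $\tau$ be the end of the epoch or the first failure, whichever is earlier. It is a stopping time once each follower's state is revealed, for the analysis, at the end of its start-up. The expected loss after $\tau$ is at most $KL$. Before $\tau$, the followers behave as in their solo runs. These runs are independent of one another and of the leaders' paths.

*Step 2: requests are sparse.* From any time, and given its own past, a solo run makes at most
$$
K(\theta m+L) \tag{8}
$$
requests on average in the next $m\le H$ slots. Indeed, start-up accounts for at most $L$ requests. Each later request in state $\hat s^{(n)}$ costs at least $1/K$, and Propositions 1 and 2 bound the expected cost by (8). The remaining requests are bounded by (F).

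Let $Z$ be the total number of requests in all solo runs. Applying (8) at time zero, and again after each request, gives
$$
\mathbb EZ\le K\theta/\varepsilon,\qquad \mathbb EZ^2\le K\theta^2/\varepsilon^2. \tag{9}
$$

Ignoring alarms that use start-up observations can only add requests. After a successful start-up, the law of the run so extended does not depend on the offset. Averaging (8) over the offset shows that a given follower requests a given slot with probability at most $K(\theta D+L)/D\le K\theta$.

By independence, two requests coincide within the first $m$ slots with probability at most $Km\theta^2$. A jump or an error within those slots has probability at most $K\varepsilon m$. Taking $m$ to be a small multiple of $1/(\varepsilon L)$ proves the second bound in (7).

*Step 3: leaders are seldom wrong.* We may assume that no error occurs, since errors contribute at most $KH^2\varepsilon^4$ to the expectations considered. Suppose that a leader is not in its estimated state at a time $t<\tau$. Then fewer than $NL$ request-free slots have passed since its last jump, because otherwise there would have been an alarm.

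The request-free slots with a wrong leader therefore number at most $NL+1$ per jump, and at most $KL$ on average. A requested slot with a wrong leader requires a leader jump in the preceding $NL+Z+1$ slots. By independence and (9), the expected number of such slots is at most
$$
K\varepsilon\,\mathbb E[Z(NL+Z+1)]\le KL .
$$

*Step 4: the loss.* Since $R^*(s)\le M\hat\rho+\sum_n(R^{(n)}(s^{(n)})-\hat\rho)^+$, the loss in a slot is at most $\sum_ng^{a_n}_n(s^{(n)}_t)$, where $a_n$ indicates whether $n$ is active. Projects with estimated reward above $\hat\rho$ are always active. Hence the leaders' terms vanish unless a leader is wrong, and they total at most $KL$ on average.

A follower's start-up costs at most $K\varepsilon D^2+KL\le KL$ on average. Proposition 1 applies afterwards. So the followers' expected cost before $\tau$ is at most
$$
\mathbb E\sum_{t<\tau}\ \sum_{n\text{ follower in }\hat s}\lambda^{(n)}(s^{(n)}_t,\hat\rho)+KL. \tag{10}
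$$
In particular, it is at most $K\theta H$.

If no leader is wrong and no follower has reward above $\hat\rho$, then $\rho(s_t)=\hat\rho$. The inner sum in (10) is then at most $\Lambda(s_t)+K\varepsilon L$, by Proposition 2.1. In every other slot it is at most $K\theta$.

A follower with reward above $\hat\rho$ either requests the slot or pays at least $1/K$. By (9), (10) and Step 3, the expected number of these other slots is at most $K\theta H$. They contribute at most $K\theta^2H\le KL$, which proves (7). ∎

## Appendix D: Proof of Lemma 4 and Proposition 3

We transfer the single-project policy between nearby values of $\varepsilon$ by rescaling time. Put
$$
\gamma=\varepsilon^{1/(k+1)},\qquad d=\gamma^{-k}=\gamma/\varepsilon,\qquad F(\varepsilon)=d\lambda_i,\qquad q=-Q_{ii},\qquad \Delta=\rho-R(i).
$$
Then $F\le KL$ by Proposition 2, and $\gamma\Xi$ is a positive power of $\varepsilon$. We claim that
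$$
F(\varepsilon')\le F(\varepsilon)+\tilde O(\gamma\Xi)\qquad\text{uniformly for }\varepsilon/2\le\varepsilon'\le2\varepsilon. \tag{11}
$$
Applying (11) in both directions and summing over dyadic scales shows that $F$ has a finite limit $c(i,\rho)$, with error $\tilde O(\gamma\Xi)$. This is Lemma 4 except for positivity, which is proved in Step 7. Primes refer to $\varepsilon'$.

*Step 1: neighboring rates.* Let $r(j)$ be the least number of jumps from $i$ to $j$. Proposition 2 gives
$$
\gamma^{r(j)}\lambda_j=
\begin{cases}\tilde O(\varepsilon\Xi),&r(j)=1,\\ \tilde O(\varepsilon),&r(j)\ge2.\end{cases} \tag{12}
$$
To see this, write $r=r(j)$.

- If $r=1$, then $\lambda_j=\tilde O(\varepsilon^{(k-1)/k})$ for $j\in\mathcal J$, and $\lambda_j=\tilde O(1/d)$ otherwise.
- If $2\le r<k$, then $k_j\ge k-r$, so $\lambda_j=\tilde O(\varepsilon^{1-1/(k+1-r)})$. Now use $r(k+1-r)\ge k+1$.
- If $r\ge k$, then $\gamma^r\le\sqrt\varepsilon$ and $\lambda_j\le K\theta$.

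*Step 2: passive stretches are short.* Starting from an information state $y$ with $y(i)\ge1/2$, the single-project policy becomes active within $KdL$ slots.

Indeed, put $\zeta=(\varepsilon L)^{1/(k+1)}$. Suppose the policy is passive at $x=yA^m$, where $\eta=\varepsilon m\in[\zeta,1]$. Let $f_j=\eta^{\min(k_j,k)}$. Proposition 2 gives $\lambda_j+\varepsilon L\le K(\zeta/\eta)f_j$. A jump lowers the depth by at most one, so $A^mf\le Kf$.

If $k_j\le k$, following a shortest path gives $(A^mg^0)_j\ge f_j/K$. The states with $k_j>k$ contribute at most $f_i\le2y(i)f_i$ to $yf$. Proposition 2.3 therefore yields
$$
yf/K\le xg^0\le x\lambda+K\varepsilon L\le K(\zeta/\eta)\,yf .
$$
Hence $\eta\le K\zeta$, and $m\le KdL$.

*Step 3: a rule and its transfer.* Run the single-project policy for $\varepsilon$ from $e_i$. Stop as soon as one of the following occurs:

- $t\ge1/\varepsilon$;
- $x_t(i)<1/2$;
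- an alarm against $i$;
- $\lceil L^2/\gamma\rceil$ observations have been made.

Measure time in units of $d$ slots. We obtain a *rule* that, given the observations so far, names either the next observation time $u_m$ or the stopping time $\tau\le2/\gamma$. By Step 2, successive events are at most $KL$ apart.

In the $\varepsilon'$-system, apply the same rule and make observation $m$ at time
$$
t'_m=\max(\lceil d'u_m\rceil,\ t'_{m-1}+1),\qquad t'_0=0 .
$$
Stop at the later of $\lceil d'\tau\rceil$ and the last observation. This time is at most $4/\varepsilon'$. Each interval $(d'u_m,t'_m]$ is covered by active slots.

In either system an error has probability $O(\varepsilon^3)$. It contributes $O(\varepsilon^2)$ to the sums below, so we discard that event. By (F), each sojourn outside $i$ then contains at most $L$ active slots. Before the stop, it therefore lasts at most $w=KdL^2$ slots. Note that $\varepsilon w=\tilde O(\gamma)$.

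Let $J_t$ count the jumps up to time $t$. The jump times can be realized as a subset of a Poisson process of rate $K\varepsilon$. In either system this gives
$$
\begin{aligned}
\mathbb P(t<\text{stop},\ s_t=j)&=\tilde O(\gamma^{r(j)})\quad(j\ne i),\\
\mathbb P(\text{return to }i\text{ before the stop})&=\tilde O(\gamma),\\
\mathbb P(t<\text{stop},\ R(s_t)>\rho,\ J_t>k)&=\tilde O(\gamma^{k+1})=\tilde O(\varepsilon).
\end{aligned} \tag{13}
$$
The first event requires $r(j)$ jumps in the last $r(j)w$ slots. The second requires two jumps within $w$ of each other during $O(1/\varepsilon)$ slots. The third requires either $k+1$ jumps in the last $(k+1)w$ slots, or $k$ jumps in the last $kw$ slots together with two earlier jumps within $w$ of each other.

*Step 4: the cost in the $\varepsilon$-system.* Let $\mathbb E_\gamma$ refer to applying the rule at its exact times to a chain with generator $\gamma Q$, started from $i$. Let $\mathbb E_0$ refer to a chain frozen at $i$. Let $\sigma$ be the first jump time, and put $\alpha=q(\gamma+\gamma')$. Define
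$$
\Theta=\mathbb E_0\int_0^\tau e^{-\alpha u}du,\qquad I=\Delta\,\mathbb E_0\sum_me^{-\alpha u_m},
$$
$$
S=\gamma^{-k}\,\mathbb E_\gamma\int_0^\tau e^{-q\gamma'u}g^0(s_u)\,\mathbf 1\{J_u=k,\ u-\sigma\le K_2L^2\}\,du,
$$
where $K_2L^2\ge kw/d'$. Define $S'$ by interchanging $\gamma$ and $\gamma'$.

On $[0,u]$, the likelihood ratio of the two path laws is
$$
(\gamma'/\gamma)^{J_u}\exp\Big((\gamma'-\gamma)\int_0^uQ_{s_zs_z}\,dz\Big).
$$
On the event in the definition of $S$, the integral is $-qu+O(L^2)$. Hence
$$
S'=(1+\tilde O(\gamma))\,S. \tag{14}
$$

In the $\varepsilon$-system use the weights $\omega_t=e^{-q\gamma't/d}$. Active slots with $J_t=0$ contribute at least $I$ to the weighted cost. Passive slots with $J_t=k$ contribute at least $S-KL$. Indeed, at most $L$ slots of that sojourn are active, and the sum of a bounded monotone function over an interval differs from its integral by $O(1)$.

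By (12) and (13), the weighted expected sum of $\lambda_{s_t}$ is at most $\lambda_i(d\Theta+1)+\tilde O(\Xi)$. The upper bound in Proposition 1 gives
$$
I+S\le F(\varepsilon)\,\Theta+\tilde O(\Xi). \tag{15}
$$

We also need
$$
1/(K\gamma)\le\Theta\le2/\gamma. \tag{16}
$$
The upper bound is immediate. With (15) it gives $I\le KL/\gamma$. Since $\alpha\tau\le K$, the frozen chain reaches the cap on observations with probability $O(1/L)$. It raises an alarm with probability $O(\varepsilon^3)$.

For the moving chain, $x_t(i)$ falls below $1/2$ by time $\eta_0/\varepsilon$ with probability at most twice that of a jump by then, hence at most $2q\eta_0$. For the frozen chain this probability is at most $2q\eta_0e^{q\eta_0}$. Choosing a small constant $\eta_0$ proves (16).

*Step 5: the cost in the $\varepsilon'$-system.* Use the weights $\omega_t=e^{-q\gamma t/d'}$. Keeping only the slots with $J_t=0$, the weighted expected sum of $\lambda'_{s_t}$ is at least $F(\varepsilon')\Theta$. The weighted expected cost has five parts.

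- Active slots with $J_t=0$ cost at most $(1+K\varepsilon)I$.
- Other active slots cost $\tilde O(1)$. Outside $i$ this follows from (F). After a return to $i$, it follows from (13) and the cap on observations.
- Passive slots with $J_t>k$ cost $\tilde O(1)$, by (13). Those with $J_t<k$ cost nothing.
- Passive slots with $J_t=k$ cost at most $Kw$ on any path. Some jump falls in an active slot with probability at most $K\varepsilon L^2/\gamma$, because activity is decided at the start of a slot. The contribution from that event is $\tilde O(1)$.
- The remaining passive slots with $J_t=k$ cost at most $S'+K$. To see this, couple with the exact-time run by using the same path and the same uniform variable for observation $m$. If no jump falls in an active slot, the observations agree. Any passive slot $t$ before the stop then satisfies $t<d'\tau$.

By (2), (14) and (15),
$$
F(\varepsilon')\,\Theta\le(1+\tilde O(\gamma))(I+S)+\tilde O(1)\le F(\varepsilon)\,\Theta+\tilde O(\Xi).
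$$
Together with (16), this proves (11).

*Step 6: perfect observation.* After an active slot the information state is a point mass, where $\varphi=0$. Iterating (1) from $e_i$ gives, for every $m\ge1$,
$$
\sum_{t<m}\beta^t(A^t\lambda)_i\le\sum_{t<m-1}\beta^t(A^tg^0)_i+\beta^{m-1}(A^{m-1}g^1)_i .
$$
By Step 2, equality holds for some $m\le KdL$.

Put $\Gamma=\sum_{j\ne i}Q_{ij}\lambda_j$. For $t\le KdL$, Taylor expansion and (12) give
$$
\beta^t(A^t\lambda)_i=\lambda_i+\varepsilon t\,\Gamma+\tilde O(\varepsilon),\qquad
\beta^t(A^tg^0)_i=\frac{G(\varepsilon t)^k}{k!}+\tilde O(\varepsilon),
$$
and $\beta^t(A^tg^1)_i=\Delta+O(\varepsilon t)$. Here $G>0$, since only shortest paths contribute to it. Dividing by $m=ud$ gives
$$
\lambda_i=\frac1d\min_{u>0}\Big\{\frac\Delta u+\frac{Gu^k}{(k+1)!}-\delta u\Big\}+\tilde O(\varepsilon),\qquad \delta=\frac{\gamma d\,\Gamma}2=\tilde O(\gamma\Xi).
$$
Rounding $m$ to an integer costs only $O(d^{-2})=O(\varepsilon)$.

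For $\delta=0$, the function in braces has a nondegenerate minimum at $u_*$, with value $(k+1)\Delta/(ku_*)$. The perturbation changes the minimum by $-\delta u_*+O(\delta^2)$. Since $\gamma\Xi^2\le1$, we have $\delta^2/d=\tilde O(\varepsilon)$. Finally, the expansions already proved for the neighbors of $i$ give
$$
\Gamma=\sum_{j\in\mathcal J}Q_{ij}\,c(j,\rho)\,\varepsilon^{(k-1)/k}+\tilde O(1/d).
$$
Their remainders are $\tilde O(\varepsilon)$ if $k=2$, and $\tilde O(1/d)$ if $k\ge3$ because then $k(k-1)\ge k+1$. This proves (3) and the formula for $c(i,\rho)$.

*Step 7: positivity.* For a general sensor, let $m=\lceil d\log^2(1/\varepsilon)\rceil$. By Proposition 1 and (12), the minimal undiscounted cost over $m$ slots from $e_i$ is
$$
\sum_{t<m}(A^t\lambda)_i+O(L)=c(i,\rho)\log^2(1/\varepsilon)+O(\log(1/\varepsilon)).
$$
A perfect sensor can simulate any other sensor, so it cannot increase this cost. Hence $c(i,\rho)\ge(k+1)\Delta/(ku_*)>0$. ∎

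## Appendix E: Proof of Theorem 3

*Uncertain activations are rare.* Fix $\alpha\in(0,1/2)$, and call an information state *uncertain* if $\max_jx(j)<1-\alpha$. The map $x\mapsto z=xA$ changes $\|x\|_2^2$ by at most $K\varepsilon$. An observation then increases its expectation by
$$
\sum_jz(j)^2\,\chi^2(B_j\,\|\,zB)\ \ge\ \sum_jz(j)^2\,\|B_j-zB\|_1^2\ \ge\ \frac1K\big(1-\max_jz(j)\big)^2,
$$
where $B_j$ is row $j$ of $B$. For the last inequality, consider the two largest coordinates of $z$. Their rows are distinct, so one of them is at distance at least $1/K$ from $zB$.

Since $\sum_n\|x^{(n)}\|_2^2$ is bounded, uncertain projects are activated with long-run expected frequency at most $K\varepsilon/\alpha^2$.

*Choice of a window.* Let $n$ be a follower of finite depth in the joint state $s$. Suppose that the myopic loss tends to zero along a sequence $\varepsilon\to0$. Fix a small $\eta>0$, and divide time into windows made of two halves of $W=\lceil\eta/\varepsilon\rceil$ slots each. By averaging, for each $\varepsilon$ in the sequence there is a window in which:

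- the expected loss is $o(W)$;
- the expected number of uncertain activations is at most $K\eta/\alpha^2$;
- the initial joint state is $s$ with probability at least $\pi(s)/2$.

Let $\mathcal E$ be the event that the joint state equals $s$ throughout this window. For small $\eta$ we have $\mathbb P(\mathcal E)\ge\pi(s)/4$.

*Small loss forces inspection.* For either half, the probability that $\mathcal E$ holds and $n$ is never activated in that half is $o(1)$. To see this, consider the alternative in which $n$ moves above $\rho(s)$ within the first $W/2$ slots of that half and stays there, while the other projects stay fixed. Given the state $s$ at the start of the half, this alternative has probability bounded below in terms of $\eta$. Until $n$ is activated, the observations have the same law in both cases. Under the alternative, never activating $n$ costs at least $W/K$. The claim follows because the expected loss is $o(W)$.

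Also, the probability that $\mathcal E$ holds and no optimal set for $s$ is activated in the first half is $o(1)$.

*The myopic policy does not inspect again.* For each project $m$, consider the first time in the first half, if any, at which its information state is not uncertain. Let $j_m$ be its most likely state at that time. The conditional probability that project $m$ fails to be in $j_m$ throughout the rest of the window is at most $\alpha+K\eta$. As observations accumulate, this conditional probability is a martingale.

Fix a small constant $\xi>0$. By Doob's inequality, outside an event of probability at most $2N(\alpha+K\eta)/\xi$, every such project stays in $j_m$ and has $x^{(m)}_t(j_m)\ge1-\xi$ for the rest of the window.

Now suppose that $\mathcal E$ holds, that no uncertain project is activated, and that none of the exceptional events above occurs. Then $n$ and some $M$ leaders have been activated in the first half. Throughout the second half, their information states put mass at least $1-\xi$ on their true states. Choose $\xi$, depending only on the rewards, so that these leaders then have larger expected rewards than $n$. The myopic policy does not activate $n$ in the second half, which is itself one of the excluded events.

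Consequently,
$$
\pi(s)/4\le\mathbb P(\mathcal E)\le K\eta/\alpha^2+K(\alpha+\eta)+o(1).
$$
Choosing first $\alpha$ and then $\eta$ small gives a contradiction. ∎
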